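\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A Short Proof of Sure Screening for Interaction Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Screening makes it feasible to search for interactions among a very large
number of covariates. The interaction pursuit (IP) of Fan, Kong, Li and Lv
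does so by correlating each squared covariate with the squared response. Their
main theorem shows that IP keeps all important interactions and main effects in
a model of controlled size. In this paper, we give a short and self-contained
proof of that theorem. One elementary moment inequality handles every sample
average involved, with no truncation and no expansion of the squared response.
Under the original conditions, the argument allows strictly higher
dimensionality. It also shows that sure screening holds at a polynomial rate
for any response with a bounded fourth moment, with no regression model or
sparsity assumption.
\end{abstract}

\textit{Running title}: Sure Screening for Interaction Pursuit

\section{Introduction}\label{sec:intro}

In applications such as genetics, two features may affect an outcome jointly
even though neither shows an effect alone. Marginal correlation screening
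\citep{fanlv} can miss such features, and examining all pairs is expensive when
the number of covariates $p$ is large. \citet{fkll} addressed this problem in
the model
\begin{equation}\label{eq:model}
Y=\beta_0+\sum_{j=1}^p\beta_jX_j+\sum_{1\le k<\ell\le p}\gamma_{k\ell}X_kX_\ell+\varepsilon,
\end{equation}
where the error $\varepsilon$ is centered and independent of
$\bx=(X_1,\cdots,X_p)^T$. Their procedure, the interaction pursuit (IP), looks
for interaction variables through the $p$ correlations between $X_k^2$ and
$Y^2$. Its main guarantee, Theorem 1 of their paper, gives uniform convergence
of the marginal utilities, the sure screening property, and a bound on the size
of the reduced model, with $\log p$ growing as a power of the sample size $n$.

The original proof occupies Sections D.2--D.4 of their supplement. It splits
$Y$ and $Y^2$ into signal and noise terms, introduces eight truncation levels,
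bounds thirteen resulting sums, and balances the exponents. Five further lemmas
carry the tail bounds through squares, differences, square roots, products, and
ratios. We are not aware of another proof of this theorem. \citet{kong}
established sure screening for a distance correlation version of IP, and
\citet{yu} did so for a residual-based interaction screen. Both results concern
other statistics and assume sub-Gaussian covariates.

The most natural shortcut is the general inequality for maxima of sub-Weibull
averages in \citet[Theorem 3.4]{kc}, which rests on concentration results for
unbounded empirical processes. A direct application, however, does not recover
the theorem. If the covariates and error have tail exponents $\alpha_1$ and
$\alpha_2$, the term $X_k^2\varepsilon^2$ leads to a remainder of order at least
$(\log p)^{2/\alpha_1+2/\alpha_2}/n$. This restricts $p$ severely when
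$\alpha_2$ is small, whereas the dimensionality allowed by \citet{fkll} does
not depend on $\alpha_2$.

Our proof uses the fact that the response is a common factor of all $p$
averages. After symmetrization it comes out of the maximum in one piece, so
only the covariates need moments of order $\log p$. The inequality that
expresses this, Lemma \ref{lem}, is a variant of Nemirovski's moment
inequality, and we claim no novelty for it; see \citet{dgvw} and
\citet[Lemma 14.24]{bvdg}, and \citet{mendelson} for finer results on
multiplier processes. We include its short proof in full. Our contribution is
to show that this lemma and a standardization of the squared variables replace
all the truncations and auxiliary lemmas above, and give a stronger theorem.

Section \ref{sec:screening} recalls the procedure, states the results, and
checks that they contain the original theorem. Section \ref{sec:disc} comments
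on their scope. The results are proved in Appendix A and the lemma in
Appendix B.

\section{Interaction screening}\label{sec:screening}

We keep the setting of \citet{fkll}. Let
$\cI=\{(k,\ell):k<\ell,\ \gamma_{k\ell}\ne0\}$ index the important
interactions, and let $\cA$ collect the indices that occur in some pair of
$\cI$. Put $\cB=\{1\le j\le p:\beta_j\ne0\}$ and $\cM=\cA\cup\cB$. The data are
$n\ge2$ independent copies of $(\bx,Y)$, whose dimension and distribution may
change with $n$. The covariates satisfy $EX_j=0$ and $EX_j^2=1$. We write
$\Pn Z$ for the sample mean of a variable $Z$, and $\|Z\|_t=(E|Z|^t)^{1/t}$.

\subsection{The screening procedure}

The marginal utilities for interaction variables and main effects are
\[
\omega_k=\frac{\cov(X_k^2,Y^2)}{\{\var(X_k^2)\}^{1/2}}
\quad\text{and}\quad \omega_j^*=E(X_jY).
\]
They are estimated by
\[
\widehat\omega_k=\frac{\Pn(X_k^2Y^2)-(\Pn X_k^2)(\Pn Y^2)}{\{\Pn X_k^4-(\Pn X_k^2)^2\}^{1/2}}
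\quad\text{and}\quad \widehat\omega_j^*=\Pn(X_jY),
\]
with $\widehat\omega_k=0$ if its denominator vanishes. Given thresholds
$\tau,\widetilde\tau>0$, IP retains
\begin{align*}
\widehat\cA&=\{k:|\widehat\omega_k|\ge\tau\},&
\widehat\cB&=\{j:|\widehat\omega_j^*|\ge\widetilde\tau\},\\
\widehat\cI&=\{(k,\ell):k<\ell,\ k,\ell\in\widehat\cA\},&
\widehat\cM&=\widehat\cA\cup\widehat\cB.
\end{align*}
Let $X_k^*=(X_k^2-1)/\{\var(X_k^2)\}^{1/2}$ be the standardized squares, and put
$\bx^*=(X_1^*,\cdots,X_p^*)^T$, $\bSig=\cov(\bx)$, and $\bSig^*=\cov(\bx^*)$.

\subsection{Sure screening property}

Fix constants $\kappa_1,\kappa_2\in[0,1/2)$. The following are Conditions 1--3
of \citet{fkll}.

\begin{assumption}\label{con:sparse}
The coefficients in \eqref{eq:model}, including the intercept, are uniformly
bounded. Moreover, $|\cI|=O(n^{\xi_1})$ and $|\cB|=O(n^{\xi_2})$ for constants
$\xi_1,\xi_2\in[0,1)$.
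\end{assumption}

\begin{assumption}\label{con:tail}
For some positive constants $\alpha_1,\alpha_2,c_0,c_1$ and all $u>0$:
\begin{enumerate}
\item[(i)] $P(|X_j|>u)\le c_1\exp(-u^{\alpha_1}/c_1)$ and $\var(X_j^2)\ge c_0$
for every $j$;
\item[(ii)] $P(|\varepsilon|>u)\le c_1\exp(-u^{\alpha_2}/c_1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{con:signal}
For some constant $c_2>0$, we have $|\omega_k|\ge2c_2n^{-\kappa_1}$ whenever
$k\in\cA$, and $|\omega_j^*|\ge2c_2n^{-\kappa_2}$ whenever $j\in\cB$.
\end{assumption}

With $\xi=\max\{\xi_1,\xi_2\}$, the dimensionality in our theorem is governed by
\[
r_1=\alpha_1\min\Big\{\frac{1-2\kappa_1-4\xi}{4+\alpha_1},\
\frac{1-2\kappa_1}{8+\alpha_1}\Big\}
\quad\text{and}\quad
r_2=\alpha_1\,\frac{1-2\kappa_2-2\xi}{2+\alpha_1}.
\]

\begin{theorem}\label{thm}
Let Conditions \ref{con:sparse}--\ref{con:tail} hold, and let $\log p=O(n^r)$
for a constant $r>0$.

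(a) Suppose that $2\kappa_1+4\xi<1$, $EY^4=O(1)$, and $r<r_1$. Then there is a
constant $\delta>0$ such that, for each $C>0$ and all large $n$,
\[
P\Big(\max_{1\le k\le p}|\widehat\omega_k-\omega_k|\ge Cn^{-\kappa_1}\Big)\le\exp(-n^\delta).
\]

(b) Suppose that $2\kappa_2+2\xi<1$ and $r<r_2$. Then there is a constant
$\delta>0$ such that, for each $C>0$ and all large $n$,
\[
P\Big(\max_{1\le j\le p}|\widehat\omega_j^*-\omega_j^*|\ge Cn^{-\kappa_2}\Big)\le\exp(-n^\delta).
\]

(c) Suppose that Condition \ref{con:signal} and the hypotheses of (a) and (b)
hold, and take $\tau=c_2n^{-\kappa_1}$ and $\widetilde\tau=c_2n^{-\kappa_2}$.
Then there is a constant $\delta>0$ such that, for all large $n$, with
probability at least $1-2\exp(-n^\delta)$ we have $\cI\subset\widehat\cI$,
$\cM\subset\widehat\cM$, and
\[
|\widehat\cI|=O\{n^{4\kappa_1}\lambda_{\max}^2(\bSig^*)\},\qquad
|\widehat\cM|=O\{n^{2\kappa_1}\lambda_{\max}(\bSig^*)+n^{2\kappa_2}\lambda_{\max}(\bSig)\},
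\]
where the implied constants are nonrandom.
\end{theorem}

This result contains Theorem 1 of \citet{fkll}. The three parts of that theorem
assume $\log p=o(n^r)$ with $r=\alpha_1\eta$, $\alpha_1\eta'$, and
$\alpha_1\min\{\eta,\eta'\}$, respectively, where
\begin{align*}
\eta&=\min\Big\{\frac{1-2\kappa_1-4\xi_2}{8+\alpha_1},\ \frac{1-2\kappa_1-4\xi_1}{12+\alpha_1}\Big\}
\le\min\Big\{\frac{1-2\kappa_1-4\xi}{8+\alpha_1},\ \frac{1-2\kappa_1}{12+\alpha_1}\Big\}
<\frac{r_1}{\alpha_1},\\
\eta'&=\min\Big\{\frac{1-2\kappa_2-2\xi_2}{4+\alpha_1},\ \frac{1-2\kappa_2-2\xi_1}{6+\alpha_1}\Big\}
\le\frac{1-2\kappa_2-2\xi}{4+\alpha_1}<\frac{r_2}{\alpha_1}.
\end{align*}
Their other hypotheses are the same as ours, except that their part (b) also
assumes $EY^2=O(1)$. Their failure probabilities are $o(n^{-C_1})$,
$o(n^{-C_2})$, and $o(n^{-\min\{C_1,C_2\}})$ for some $C_1,C_2>0$. Their proof
passes through exponential bounds, and they remark that $C_1$ and $C_2$ may be
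arbitrarily large. Theorem \ref{thm} covers this remark too. To illustrate the
gain, let $\alpha_1=2$ and $\kappa_1=\kappa_2=\xi=0$. The limiting exponent for
$\log p$ then rises from $1/7$ to $1/5$ in parts (a) and (c), and from $1/4$ to
$1/2$ in part (b).

We prove Theorem \ref{thm} by bounding the $q$th moment of the sampling error
and taking $q=n^\delta$. The model is used only to bound high moments of $Y$.
Taking $q=1$ in the same bounds therefore gives a result that needs no model.

\begin{proposition}\label{prop}
Let the covariates satisfy Condition \ref{con:tail}(i), let $Y$ be any
response, and fix $C>0$. If $EY^4=O(1)$, then
\[
P\Big(\max_{1\le k\le p}|\widehat\omega_k-\omega_k|\ge Cn^{-\kappa_1}\Big)
=O\big[n^{\kappa_1-1/2}\{\log(np)\}^{1/2+4/\alpha_1}\big].
\]
If $EY^2=O(1)$, then
\[
P\Big(\max_{1\le j\le p}|\widehat\omega_j^*-\omega_j^*|\ge Cn^{-\kappa_2}\Big)
=O\big[n^{\kappa_2-1/2}\{\log(np)\}^{1/2+1/\alpha_1}\big].
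\]
If $EY^4=O(1)$ and $\cI,\cB$ are any index sets for which Condition
\ref{con:signal} holds, then the inclusions and size bounds of Theorem
\ref{thm}(c), with the same thresholds, fail with probability at most the sum
of these two bounds for $C=c_2/2$.
\end{proposition}

For $r<r_1$ and $r<r_2$, respectively, the two bounds decay as a power of $n$.
Thus the original theorem, with unspecified $C_1,C_2>0$, remains true without
model \eqref{eq:model}, Condition \ref{con:sparse}, or Condition
\ref{con:tail}(ii). These assumptions serve only to make the failure
probability smaller than every power of $n$.

\section{Discussion}\label{sec:disc}

The sure screening property of IP follows from one moment inequality once the
response is treated as a single factor. This also explains why the error tail
does not affect the allowed dimensionality. The maximum over $p$ coordinates
acts on the covariates alone, and $\alpha_2$ enters only through $\delta$ and
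the constants.

We have not tried to optimize $r_1$, $r_2$, or $\delta$. Nor do we revisit the
separate results of \citet{fkll} on penalized selection after screening. Their
oracle inequalities use the screening theory only through part (c), so the
present proof can be substituted there without change.

\appendix
\section*{Appendix A: Proofs of Theorem \ref{thm} and Proposition \ref{prop}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

For real $q\ge1$, put $m=2\lceil q+\log(np)\rceil$, as in Lemma \ref{lem} of
Appendix B. We write $a\lesssim b$ if $a$ is at most $b$ times a constant that
is free of $n$, $p$, the coordinate, and the order of the moment.

Integrating the tail bound in Condition \ref{con:tail}(i) gives
$E|X_j|^t\le c_1^{1+t/\alpha_1}\Gamma(1+t/\alpha_1)$. By Stirling's formula and
$\var(X_j^2)\ge c_0$, we have for all $t\ge1$
\begin{equation}\label{eq:momX}
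\|X_j\|_t\lesssim t^{1/\alpha_1},\qquad
\|X_j^*\|_t\lesssim t^{2/\alpha_1},\qquad
\|(X_j^*)^2\|_t\lesssim t^{4/\alpha_1}.
\end{equation}
Likewise, Condition \ref{con:tail}(ii) gives
$\|\varepsilon\|_t\lesssim t^{1/\alpha_2}$. Since
$\|X_kX_\ell\|_t\le\|X_k\|_{2t}\|X_\ell\|_{2t}$, Condition \ref{con:sparse} and
the triangle inequality in \eqref{eq:model} yield
\begin{equation}\label{eq:momY}
\|Y\|_t\lesssim n^\xi t^\nu,\qquad \nu=\max\{2/\alpha_1,1/\alpha_2\}.
\end{equation}

\subsection*{A.1. Proof of part (a) of Theorem \ref{thm}}

Let $V=Y^2-EY^2$. The four variables $X_k^*V$, $V$, $X_k^*$, and $(X_k^*)^2$
have means $\omega_k$, $0$, $0$, and $1$. Let $\Delta$ be the largest value of
$|\Pn Z-EZ|$ as $Z$ ranges over these variables and $k$ over $1,\cdots,p$.
Apply Lemma \ref{lem} with $W=V$ to the first two and with $W=1$ to the last
two. By \eqref{eq:momX} and $\|V\|_{2q}\le2\|Y\|_{4q}^2$,
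\begin{equation}\label{eq:Delta}
\|\Delta\|_q\lesssim n^{-1/2}\big(m^{1/2+2/\alpha_1}\|Y\|_{4q}^2+m^{1/2+4/\alpha_1}\big).
\end{equation}

The statistic $\widehat\omega_k$ is unchanged when $X_k^2$ is standardized and
$Y^2$ is shifted. Hence $\widehat\omega_k=N_k/D_k$ whenever $D_k>0$, where
\[
N_k=\Pn(X_k^*V)-(\Pn X_k^*)(\Pn V),\qquad
D_k=\big[\Pn\{(X_k^*)^2\}-(\Pn X_k^*)^2\big]^{1/2}.
\]
If $\Delta\le1/4$, then $|N_k-\omega_k|\le\Delta+\Delta^2\le2\Delta$ and
$|D_k-1|\le|D_k^2-1|\le2\Delta\le1/2$, so
\[
|\widehat\omega_k-\omega_k|\le\frac{|N_k-\omega_k|+|\omega_k|\,|D_k-1|}{D_k}
\le4(1+|\omega_k|)\Delta.
\]
By the Cauchy--Schwarz inequality, $|\omega_k|\le(EY^4)^{1/2}=O(1)$. Thus, for
each $C>0$, there is a constant $c\in(0,1/4]$ such that
\begin{equation}\label{eq:markov}
P\Big(\max_k|\widehat\omega_k-\omega_k|\ge Cn^{-\kappa_1}\Big)
\le P(\Delta\ge cn^{-\kappa_1})
\le\big(n^{\kappa_1}\|\Delta\|_q/c\big)^q,
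\end{equation}
where the last step is Markov's inequality.

Take $q=n^\delta$ with $0<\delta\le r$, so that $m\lesssim n^r$. By
\eqref{eq:momY} and \eqref{eq:Delta},
\[
n^{\kappa_1}\|\Delta\|_q\lesssim
n^{\kappa_1-1/2+r(1/2+2/\alpha_1)+2\xi+2\nu\delta}
+n^{\kappa_1-1/2+r(1/2+4/\alpha_1)}.
\]
The assumption $r<r_1$ says exactly that both exponents are negative at
$\delta=0$. Fix $\delta>0$ so small that they remain negative. For large $n$,
the right side of \eqref{eq:markov} is then at most $e^{-q}=\exp(-n^\delta)$.
\qed

\subsection*{A.2. Proof of part (b) of Theorem \ref{thm}}

Let $\Delta^*=\max_j|\widehat\omega_j^*-\omega_j^*|$. Lemma \ref{lem} with
$U_j=X_j$ and $W=Y$ gives
\begin{equation}\label{eq:Deltastar}
\|\Delta^*\|_q\lesssim n^{-1/2}m^{1/2+1/\alpha_1}\|Y\|_{2q}.
\end{equation}
For $q=n^\delta$ with $0<\delta\le r$, it follows from \eqref{eq:momY} that
\[
n^{\kappa_2}\|\Delta^*\|_q\lesssim n^{\kappa_2-1/2+r(1/2+1/\alpha_1)+\xi+\nu\delta}.
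\]
Since $r<r_2$, we can fix $\delta>0$ for which this exponent is negative. Then
$P(\Delta^*\ge Cn^{-\kappa_2})\le(n^{\kappa_2}\|\Delta^*\|_q/C)^q\le\exp(-n^\delta)$
for large $n$. \qed

\subsection*{A.3. Proof of part (c) of Theorem \ref{thm}}

This step is the counting argument of \citet{fkll}; see also \citet{fansong}.
Apply parts (a) and (b) with $C=c_2/2$, and take the smaller $\delta$. For
large $n$, with probability at least $1-2\exp(-n^\delta)$,
\begin{equation}\label{eq:event}
\max_k|\widehat\omega_k-\omega_k|<\tau/2
\quad\text{and}\quad
\max_j|\widehat\omega_j^*-\omega_j^*|<\widetilde\tau/2.
\end{equation}
On this event, Condition \ref{con:signal} gives
\[
\cA\subset\widehat\cA\subset\{k:|\omega_k|\ge\tau/2\},\qquad
\cB\subset\widehat\cB\subset\{j:|\omega_j^*|\ge\widetilde\tau/2\}.
\]
In particular, $\cI\subset\widehat\cI$ and $\cM\subset\widehat\cM$.

For a centered random vector $\bu$ and $\bw=E(\bu W)$, the Cauchy--Schwarz
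inequality gives
\[
(\bw^T\bw)^2=[E\{(\bw^T\bu)W\}]^2\le\lambda_{\max}\{\cov(\bu)\}\,(\bw^T\bw)\,EW^2.
\]
Taking $(\bu,W)=(\bx^*,Y^2)$ and $(\bx,Y)$ shows that
$\sum_k\omega_k^2\le\lambda_{\max}(\bSig^*)EY^4$ and
$\sum_j(\omega_j^*)^2\le\lambda_{\max}(\bSig)EY^2$. Hence, on
\eqref{eq:event},
\[
|\widehat\cA|\le4\tau^{-2}\lambda_{\max}(\bSig^*)EY^4,\qquad
|\widehat\cB|\le4\widetilde\tau^{-2}\lambda_{\max}(\bSig)EY^2.
\]
The size bounds follow because $|\widehat\cI|\le|\widehat\cA|^2$,
$|\widehat\cM|\le|\widehat\cA|+|\widehat\cB|$, and $(EY^2)^2\le EY^4=O(1)$.
\qed

\subsection*{A.4. Proof of Proposition \ref{prop}}

Inequalities \eqref{eq:Delta} and \eqref{eq:Deltastar} use only Condition
\ref{con:tail}(i), and \eqref{eq:markov} uses in addition only $EY^4=O(1)$.
Take $q=1$, so that $m\lesssim\log(np)$. The first bound follows from
\eqref{eq:Delta} and \eqref{eq:markov}, and the second from
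\eqref{eq:Deltastar} and Markov's inequality. On the event \eqref{eq:event},
the argument of Section A.3 applies unchanged. \qed

\section*{Appendix B: A technical lemma and its proof}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\begin{lemma}\label{lem}
Let $(U_{i1},\cdots,U_{ip},W_i)$, $1\le i\le n$, be independent copies of a
random vector $(U_1,\cdots,U_p,W)$ whose coordinates may be arbitrarily
dependent. Suppose that, for some $K>0$ and $\theta\ge0$, we have
$\|U_j\|_t\le Kt^\theta$ for all $j$ and all $t\ge1$. Let $q\ge1$ satisfy
$\|W\|_{2q}<\infty$, and put $m=2\lceil q+\log(np)\rceil$. Then
\[
\Big\|\max_{1\le j\le p}\big|\Pn(U_jW)-E(U_jW)\big|\Big\|_q
\le2eK\,n^{-1/2}m^{1/2+\theta}\,\|W\|_{2q}.
\]
\end{lemma}

\begin{proof}
We have $m\ge2q$ and $(np)^{1/m}\le\sqrt e$. So any family of at most $np$
random variables $Z_\ell$ satisfies
\begin{equation}\label{eq:max}
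\Big\|\max_\ell|Z_\ell|\Big\|_{2q}\le\Big(\sum_\ell E|Z_\ell|^m\Big)^{1/m}
\le\sqrt e\,\max_\ell\|Z_\ell\|_m.
\end{equation}
Put $M=\max_{i,j}|U_{ij}|$ and $S=(\sum_iW_i^2)^{1/2}$. By \eqref{eq:max} and
the triangle inequality in $L^q$,
\begin{equation}\label{eq:MS}
\|M\|_{2q}\le\sqrt e\,Km^\theta,\qquad
\|S\|_{2q}=\Big\|\sum_iW_i^2\Big\|_q^{1/2}\le\sqrt n\,\|W\|_{2q}.
\end{equation}

Let $\bz_i=(U_{ij}W_i)_{1\le j\le p}$, and let $|\cdot|_\infty$ be the maximum
norm. Take an independent copy $(\bz_i')$ of $(\bz_i)$ and, independently of
both, independent uniform signs $\sigma_i$. By Jensen's inequality and the
symmetry of $\bz_i-\bz_i'$,
\begin{equation}\label{eq:sym}
\Big\|\,\Big|\sum_i(\bz_i-E\bz_i)\Big|_\infty\Big\|_q
\le\Big\|\,\Big|\sum_i\sigma_i(\bz_i-\bz_i')\Big|_\infty\Big\|_q
\le2\Big\|\,\Big|\sum_i\sigma_i\bz_i\Big|_\infty\Big\|_q.
\end{equation}
For real $a_i$ we have Khintchine's inequality
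$\|\sum_i\sigma_ia_i\|_m\le(m\sum_ia_i^2)^{1/2}$. Indeed, $m$ is even, and
expanding the $m$th power shows that its expectation can only increase when the
signs are replaced by independent standard normal variables. It then equals
$(m-1)!!\,(\sum_ia_i^2)^{m/2}$.

Now condition on the sample. Since $\sum_iU_{ij}^2W_i^2\le M^2S^2$ for every
$j$, Khintchine's inequality and \eqref{eq:max} give
\[
\Big(E_\sigma\Big|\sum_i\sigma_i\bz_i\Big|_\infty^q\Big)^{1/q}\le\sqrt{em}\,MS,
\]
where $E_\sigma$ averages over the signs. By the Cauchy--Schwarz inequality,
the right side of \eqref{eq:sym} is therefore at most
$2\sqrt{em}\,\|M\|_{2q}\|S\|_{2q}$. Insert \eqref{eq:MS} and divide by $n$.
\end{proof}

\end{document}
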